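# On the Memory–Load–Subpacketization Tradeoff of Device-to-Device Private Caching under Uncoded Placement and Instant Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Device-to-Device (D2D) private caching problem of Wan, Sun, Ji, Tuninetti and Caire, $K$ users, each storing $M$ files' worth of a library of $N$ files, serve one another while hiding their demands. The known order optimal scheme with uncoded placement splits each file into $\Theta(N^{\rho})$ packets, where $K$ and the integer $\rho=KM-N$ are fixed. This paper asks how much of this splitting is necessary under uncoded placement and instant decoding, that is, when the queries specify a list of XORs and each missing packet is recovered from one of them.

First, for fixed $K$ and $\rho$, $N\to\infty$ and every $g\le K-1$, we give a scheme with $O(N^{g-1})$ packets and a converse bound for all schemes with $o(N^g)$ packets. Their loads are within a factor of $9/4$. For $g=1,2$ we determine the asymptotic load exactly. Second, for $K\ge3$ and integer $\rho\ge2K-3$, we prove that $\Omega(N^\rho)$ packets are needed to approach the optimal load with instant decoding, so the known exponent is the best possible for that load. Finally, a bound for finite parameters shows that order optimality with instant decoding can require $N^{\Omega(\log N)}$ packets when $K\ge\log N$. The scheme is private against colluding users, while the converse bounds do not assume collusion.

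## I. Introduction

Coded caching [2] uses content stored at the receivers to make one transmission useful to several of them. In its D2D version [3] the users also replace the server. Both versions divide every file into many packets. The number $F$ of packets per file, called the subpacketization, limits the file sizes for which a scheme can be used.

Wan, Sun, Ji, Tuninetti and Caire [1] showed that D2D coded caching is possible even when no user may learn another user's demand. This paper studies the subpacketization that this requirement forces when the placement is uncoded.

### A. Brief review of subpacketization in coded caching

*1) Networks without privacy constraints.* Most work concerns schemes in which each missing packet is decoded from one XOR, such as placement delivery arrays [9], [10] and the recent D2D designs in [12]. The converse closest to ours is that of Shanmugam et al. [11, Theorem 6]. For clique cover delivery, they showed that a coding gain of $4g/3$ requires
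$$F\ge \frac{g}{2eKM/N}\left(\frac NM\right)^{g-2}.$$
They assume that the caches are independent, that all packets are cached with the same probability, and that different files are placed independently. Their bound depends on $N$ only through $N/M$.

*2) Shared-link networks with privacy constraints.* The virtual-user schemes in [4], [5] imitate a system with $NK$ users, so their subpacketization grows with $N$. Yan and Tuninetti [6] avoid this growth by caching coded keys, and constructions from private information retrieval (PIR) appear in [8]. The minimum subpacketization for two users and two files was studied in [7].

*3) D2D networks with privacy constraints.* Write
$$L:=K-1,\qquad \rho:=KM-N .$$
We call $\rho$ the *redundancy*. For integer $\rho$, Scheme A of [1] has uncoded placement and $F=K\binom{LN}{\rho}$. If all its multicast messages are sent, its load is $(LN-\rho)/(\rho+1)$. Scheme A is optimal within a factor of $18$ under uncoded placement and user collusion [1, Corollary 3]. Its large subpacketization is noted in [1, Remark 4] and is reduced there by passing to coded placement.

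### B. The subpacketization problem for D2D private caching

Can the subpacketization be reduced while the placement stays uncoded? The question is sharpest near the minimum memory $M=N/K$. There $N/M$ is close to $K$, so bounds like that of [11] do not grow with $N$. Indeed, without privacy, $K$ packets suffice for load $K-1$ [3]. To our knowledge, no lower bound that grows with the library was known for this problem.

### C. Contributions

All results concern uncoded placement and instant decoding, as defined in Section II.

**a) Results for general $(N,K)$.** We propose Scheme D, in which a virtual user stands for a random group of files (Theorem 1). For $\rho\le LN/2$ it is order optimal with a number of packets that, for fixed $K$ and $M/N>1/K$, is bounded independently of $N$ (Corollary 1).

**b) Results for fixed $K$ and $\rho$, as $N\to\infty$.**

- (b.1) *New converse bounds* (Theorems 2 and 3). We bound the load of every scheme with $F=o(N^g)$, and give a stronger bound for $g=2$. Each user may choose its cache from an arbitrary distribution.
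- (b.2) *Optimality* (Theorem 4). For $N^{g-1}\ll F\ll N^g$ and $g\le K-1$, Scheme D with memory-sharing is optimal within a factor of $9/4$. It is asymptotically exactly optimal for $g=1,2$.
- (b.3) *Optimal subpacketization of Scheme A* (Theorem 5). For $K\ge3$ and integer $\rho\ge2K-3$, approaching the load $LN/(\rho+1)$ requires $F=\Omega(N^\rho)$.

**c) Results when $K$ and $\rho$ may grow.** Theorem 6 is a converse bound for finite parameters. It shows that polynomial subpacketization does not always suffice for order optimality (Corollary 2).

**Remark 1 (Two users and three users).** In [1], the two-user converse leads to order optimality for every $K$. Subpacketization behaves differently. For $K=2$ and fixed integer $\rho$, two packets per file attain the asymptotically optimal load with instant decoding. For $K=3$ and $\rho\ge3$, the same task requires $\Omega(N^\rho)$ packets.

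**Remark 2 (What is not proved).** Our converse bounds do not cover decoders that combine several transmissions. In particular, they cover Scheme A with all its messages sent, which is the version in [1, Lemma 3], but not the version that omits linearly dependent messages as in [15]. For fixed $K$ and integer $\rho$, this omission multiplies the asymptotic load by $1-(1-1/L)^{\rho+1}$. We also do not determine the exact tradeoff for $g\ge3$.

### D. Paper organization

Section II gives the model and Section III states the results. Section IV describes Scheme D. Section V proves the asymptotic converse bounds, and Section VI concludes. The Appendices contain the gap computations and the converse for finite parameters.

### E. Notation convention

We write $[n]=\{1,\dots,n\}$. The letter $e$ denotes a packet from now on, and $i(e)\in[N]$ is the index of its file. We write $a_N\ll b_N$ when $a_N/b_N\to0$.

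## II. System Model

We use the model of [1] with $K,N\ge2$ and $\rho\ge0$. Each file is divided into $F$ packets of equal length. The demands $d_1,\dots,d_K$ are uniform on $[N]$, and user $k$ has finite private randomness $P_k$. The files, the demands and the variables $P_k$ are mutually independent.

- *Placement Phase.* User $k$ stores a set $\mathcal A_k$ of at most $MF$ packets, determined by $P_k$. The stored content is $Z_k$.
- *Delivery Phase, Step 1.* User $k$ broadcasts a query $\ell_k$, determined by $(P_k,d_k)$. As in all the schemes of [1], the query does not depend on the contents of the files.
- *Delivery Phase, Step 2.* As in [1], the queries determine the composition of the transmissions. User $k$ broadcasts a list $X_k$ of XORs of packets in $\mathcal A_k$. An XOR may consist of one packet.

The load $R$ is the largest total number of XORs divided by $F$.

*Instant Decoding.* For every $k$, each packet of file $d_k$ outside $\mathcal A_k$ must be the only packet outside $\mathcal A_k$ in some transmitted XOR.

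*Privacy.* For every set $\mathcal S$ consisting of one user, we require
$$I\big((d_k)_{k\notin\mathcal S};\ (Z_k,P_k,d_k)_{k\in\mathcal S},\ \ell_1,\dots,\ell_K,\ X_1,\dots,X_K\big)=0. \tag{1}$$
Privacy against colluding users means that (1) holds for every nonempty $\mathcal S\subseteq[K]$.

In our theorems, "scheme" means a scheme with all the properties above, where collusion is not assumed unless stated.

## III. Main Results

### A. Results for general $(N,K)$

Scheme D combines virtual users [1], [4], [5] with the partition-and-code method of Kadhe et al. [13] for PIR with side information. Each virtual user retrieves a sum of files, as in [6], [14].

**Theorem 1 (Scheme D).** Let $w_1,\dots,w_g$ be positive integers with sum $n$, and let $N'\ge N$ be a multiple of each of them. There is a scheme, private against colluding users, with
$$\rho= n-L+\frac{L-1}{n}\sum_{j\in[g]}w_j^2,\qquad R\le\frac{LN'}{n},\qquad F=\frac{Kn\,(LN')^{g-1}}{w_1\cdots w_g}. \tag{2}$$

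For comparison with Scheme A, define
$$Q:=\frac{LN}{L+\rho}.$$

**Corollary 1.** Let $\rho\le LN/2$. The load of Scheme A in [1, Theorem 1] lies in $[Q/8,2Q]$, and there is a scheme, private against colluding users, with
$$R\le5Q,\qquad F\le K^2(5KQ)^{K-2}.$$

By [1, Corollary 3], this scheme is order optimal under uncoded placement and user collusion, even among schemes with arbitrary delivery. Corollary 1 is proved in Appendix A.

### B. Results for fixed $K$ and $\rho$

For $g\in[L]$ we define two functions of $\rho$.

- $U_g$ is the lower convex envelope of $(0,1)$ and the points $(\rho,L/n)$ given by (2) for all lists of at most $g$ positive integers.
- $V_g$ is the lower convex envelope of $(0,1)$ and the points $\big(L(w-1),\,L/(gw)\big)$ for $w=1,2,\dots$.

Both functions are piecewise linear and nonincreasing, and $U_1=V_1$. The point $(0,1)$ corresponds to broadcasting the whole library.

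**Theorem 2 (Converse for $o(N^g)$ packets).** Fix $K$, $\rho$ and $g\in[L]$. Every sequence of schemes with $N\to\infty$ and $F=o(N^g)$ satisfies
$$\liminf R/N\ge V_g(\rho).$$
For $g=L$, no condition on $F$ is needed.

**Theorem 3 (Converse for $o(N^2)$ packets).** Fix $K\ge3$ and $\rho$. Every sequence of schemes with $N\to\infty$ and $F=o(N^2)$ satisfies
$$\liminf R/N\ge U_2(\rho).$$

Let $R^\star(N,F)$ be the least load of a scheme with at most $F$ packets per file. The next theorem is proved in Appendix B.

**Theorem 4 (Optimality).** Fix $K$, $\rho$ and $g\in[L]$, and let $N^{g-1}\ll F_N\ll N^g$. If $g\le2$, then
$$\lim_{N\to\infty}R^\star(N,F_N)/N=U_g(\rho).$$
In general, every limit point of $R^\star(N,F_N)/N$ lies in $[V_g(\rho),U_g(\rho)]$. With $c=1+(g-1)/L$, we have
$$\frac{U_g(\rho)}{V_g(\rho)}\le\min\Big\{c^2,\frac{9c}{8}\Big\}<\frac94 .$$

In particular, the gap tends to $1$ as $g/K\to0$. By Corollary 1, $O(N^{K-2})$ packets suffice for a constant gap to the optimal load, however large the fixed $\rho$ is. Closing that gap takes as many packets as Scheme A uses, up to a constant factor.

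**Theorem 5 (Subpacketization needed for the load of Scheme A).** Fix $K\ge3$ and an integer $\rho\ge2K-3$. Every sequence of schemes with $N\to\infty$ has $\liminf R/N\ge L/(\rho+1)$. Moreover, there is $\delta>0$ such that, for all large $N$, every scheme satisfies
$$R\le\Big(\frac{L}{\rho+1}+\delta\Big)N\quad\Longrightarrow\quad F\ge\delta N^{\rho}.$$

### C. Results when $K$ and $\rho$ may grow

**Theorem 6 (Converse for finite parameters).** Let $C=2^{12}$ and $\gamma\ge1$. If a scheme has $R\le\gamma Q<N/4$, then for every integer $h$ with $2\le h\le K/(C\gamma)$,
$$F\ge\left(\frac{Q}{(C\gamma)^{2h}}\right)^{h-1}.$$

**Corollary 2.** For every $\gamma\ge5$ there are constants $c_\gamma>0$ and $x_\gamma$ with the following property. If $K\ge x_\gamma$ and $x_\gamma\le Q<N/(4\gamma)$, then the least subpacketization $F_{\min}$ of a scheme with load at most $\gamma Q$ satisfies
$$c_\gamma\min\{K,\log Q\}\log Q\ \le\ \log F_{\min}\ \le\ K\log(5KQ).$$

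Both statements are proved in Appendix C. In this range, $F_{\min}=Q^{\Theta(K)}$ when $K\le\log Q$. If $K\ge\log N$ and $M-N/K$ is a constant of at least $4\gamma$, then $F_{\min}\ge N^{\Omega(\log N)}$.

### D. Numerical evaluations

Consider $K=3$ and $M=(N+4)/3$, so that $\rho=4$. At this point $U_1$ is supported by the line $1-\rho/12$ and $U_2$ by the line $1-\rho/8$. Theorems 1–5 give the following table.

| Packets allowed per file | Optimal $R/N$ as $N\to\infty$ | Attained by |
|---|---|---|
| $3\le F=o(N)$ | $2/3$ | Scheme D, $w_1=3$ |
| $6(N+1)\le F=o(N^2)$ | $1/2$ | Scheme D, $w_1=w_2=2$ |
| unrestricted | $2/5$, which needs $F=\Omega(N^4)$ | Scheme A, $F=3\binom{2N}{4}$ |

Thus a sublinear number of packets is asymptotically no better than three packets.

## IV. Achievable Scheme

### A. Example of Scheme D

Let $K=3$ and $w_1=w_2=2$, and let $N$ be even. Each user stores one third of every file and is in charge of delivering it. We describe the third held by user 3.

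Users 1 and 2 will each announce two ordered partitions of the library into pairs. The pairs in their first partitions occupy $N$ positions in total, indexed by $u$. Those in their second partitions occupy $N$ positions, indexed by $v$. User 3's part of file $i$ consists of $2N$ packets $a_{i,v}$ and $b_{i,u}$.

User 1 secretly chooses two files $x,y$ and two of its own positions $u^*,v^*$. It caches
$$a_{x,v}\ \text{(all $v$)},\qquad b_{y,u}\ \text{(all $u$)},\qquad a_{i,v^*},\ b_{i,u^*}\ \text{(all $i$)}.$$
If it demands $d\notin\{x,y\}$, it puts $\{d,x\}$ at position $u^*$ and $\{d,y\}$ at position $v^*$, and fills its other positions at random. User 2 acts in the same way. Writing $G_u$ and $G'_v$ for the announced pairs, user 3 sends
$$\bigoplus_{i\in G_u}a_{i,v}\ \oplus\ \bigoplus_{i\in G'_v}b_{i,u}\qquad\text{for all }(u,v).$$
User 1 obtains $a_{d,v}$ from the XOR $(u^*,v)$ and $b_{d,u}$ from the XOR $(u,v^*)$. Counting all three senders, we get $F=6N$, $R=N/2$ and $M\le(N+4)/3$.

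### B. Proof of Theorem 1: Description of Scheme D

Add $N'-N$ all-zero files, which are neither stored nor sent. For $j\in[g]$, let $q_j=N'/w_j$. For each sender $s\in[K]$, let
$$\mathcal U_{s,j}=([K]\setminus\{s\})\times[q_j].$$

*File Partitioning.* The packets of file $i$ are labeled $(i,s,j,\mathbf u_{-j})$, where $s\in[K]$, $j\in[g]$ and $\mathbf u_{-j}\in\prod_{j'\ne j}\mathcal U_{s,j'}$. We call $j$ the kind of the packet. The number of packets per file is $K\sum_j\prod_{j'\ne j}Lq_{j'}$, which is $F$ in (2). A fraction $w_j/n$ of them has kind $j$.

*Placement Phase.* Independently for each $j$, user $k$ draws a uniform set $\mathcal W_{k,j}\subseteq[N']$ of size $w_j-1$ and an independent uniform position $\sigma_{k,j}\in[q_j]$. It caches $(i,s,j,\mathbf u_{-j})$ if at least one of the following holds:

- $s=k$;
- $i\in\mathcal W_{k,j}$;
- $u_{j'}=(k,\sigma_{k,j'})$ for some $j'\ne j$.

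*Delivery Phase.* For each $j$, user $k$ announces an ordered partition $\big(G_j(k,\sigma)\big)_{\sigma\in[q_j]}$ of $[N']$ into groups of size $w_j$. The group at position $\sigma_{k,j}$ consists of $\mathcal W_{k,j}$ and one more file. This file is $d_k$ if $d_k\notin\mathcal W_{k,j}$, and is uniform outside $\mathcal W_{k,j}$ otherwise. The other groups are filled uniformly at random.

For every $\mathbf u\in\prod_j\mathcal U_{s,j}$, user $s$ then sends
$$\bigoplus_{j\in[g]}\ \bigoplus_{i\in G_j(u_j)}(i,s,j,\mathbf u_{-j}). \tag{3}$$

*Decodability.* Suppose that user $k$ misses $(d_k,s,j,\mathbf u_{-j})$. Then $s\neq k$ and $d_k\notin\mathcal W_{k,j}$. Consider (3) with $u_j=(k,\sigma_{k,j})$. Its other packets of kind $j$ belong to files in $\mathcal W_{k,j}$. Its packets of the other kinds carry the index $u_j$. User $k$ has cached all of these.

*Privacy.* Given $d_k$, the law of each partition is invariant under reordering the groups and under permuting the files other than $d_k$. These operations act transitively on the ordered partitions. Hence $\ell_k$ consists of $g$ independent uniform partitions, whatever $d_k$ is.

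Everything observed by a set $\mathcal S$ of users is a function of the library, $(P_k,d_k)_{k\in\mathcal S}$ and $(\ell_k)_{k\notin\mathcal S}$. These variables are jointly independent of $(d_k)_{k\notin\mathcal S}$, which proves (1).

*Performance.* There are $K\prod_jLq_j$ XORs, so $R\le LN'/n$. Counting the three types of cached packets, a user stores at most
$$\frac NK+\frac LK\sum_{j}\frac{w_j}{n}\Big(w_j-1+\frac{n-w_j}{L}\Big)$$
files. This gives $\rho$ in (2). ∎

## V. New Converse Bounds under Uncoded Placement and Instant Decoding

### A. Example of converse

We first outline the argument for $K=3$, $\rho=4$ and $F=o(N)$. For this outline only, suppose that each packet is always stored by one user and is stored by each other user with probability $2/N$.

By privacy, the same transmissions must serve $N$ virtual copies of every user, one for each demand. Together these copies request about $2NF$ packets. On average they hold $4NF$ packets as side information.

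Suppose that an XOR sent by user 3 delivers different packets to copy $d$ of user 1 and to copy $d'$ of user 2. Each copy must then hold a packet of the other's file. The numbers of such packets are independent, and each has mean at most $2F/N$. Summing over $(d,d')$, we expect at most $4F^2=o(NF)$ such XORs.

Hence almost every XOR either delivers one packet to at most two users, or serves $n$ copies of one user. In the second case it uses $n(n-1)$ packets of side information. Since $1+n(n-1)/12\ge n/2$ for every integer $n$, summing over the XORs gives
$$RF+\tfrac{4}{12}NF\ge(1-o(1))NF,$$
that is, $R\ge(2/3-o(1))N$.

### B. Virtual users and a counting lemma

Fix any scheme and let $p_{k,e}=\Pr(e\in\mathcal A_k)$. Every packet has an *owner* $o(e)$ with $p_{o(e),e}=1$. Otherwise, by independence, there would be a positive probability that nobody stores it. We fix one owner for each packet.

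By (1), the law of $\ell_k$ given $d_k=d$ does not depend on $d$. Draw $\ell_k$ from this law. Then, for each $d\in[N]$, draw $\mathcal A_{k,d}$ from the law of $\mathcal A_k$ given $\ell_k$ and $d_k=d$. Do this independently for the $K$ users, and write
$$\Lambda_k=(\ell_k,\mathcal A_{k,1},\dots,\mathcal A_{k,N}).$$
We call $(k,d)$ a *virtual user*. For every demand vector, $(\ell_k,\mathcal A_{k,d_k})_{k\in[K]}$ is distributed as in a real run with these demands. In particular, $\Pr(e\in\mathcal A_{k,d})=p_{k,e}$ for every $d$.

Define
$$T_k(e)=\{d:e\in\mathcal A_{k,d}\},\qquad T(e)=\{(k,d):k\ne o(e),\ d\in T_k(e)\}.$$
The cache size constraint gives
$$\sum_e\mathbb E|T(e)|=N\sum_e\sum_{k\ne o(e)}p_{k,e}\le\rho NF. \tag{4}$$

A *request* is a pair $(k,e)$ with $e\notin\mathcal A_{k,i(e)}$. Its virtual user is $(k,i(e))$. Assign each request to one XOR from which this virtual user decodes $e$. We will repeatedly use two facts.

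- **(F1)** If requests $(k,e)$ and $(k',e')$ with $e\ne e'$ are assigned to the same XOR, then $i(e)\in T_k(e')$.
- **(F2)** If user $s$ sends an XOR containing $e$, then $T_s(e)=[N]$. No request of user $s$ is assigned to this XOR.

An *$h$-clique* is an ordered tuple of requests $(k_1,e_1),\dots,(k_h,e_h)$ that are assigned to one XOR and have distinct users and distinct packets. It is *$\beta$-thin* if $\prod_{a\ne b}p_{k_a,e_b}\le\beta$ for every $b\in[h]$.

Counting cliques is also the method of [11]. Here the packets within a cache may be arbitrarily dependent, so we use the Loomis–Whitney inequality [16] in its form for product measures [17]: if $Y_1,\dots,Y_h$ are independent and each $f_b\ge0$ is a function of $(Y_a)_{a\ne b}$, then
$$\mathbb E\prod_{b\in[h]}f_b^{1/(h-1)}\le\prod_{b\in[h]}(\mathbb Ef_b)^{1/(h-1)}. \tag{5}$$

**Lemma 1.** For $h\ge2$, the expected number of $\beta$-thin $h$-cliques is at most $(KN)^h(\beta F)^{h/(h-1)}$.

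*Proof.* Fix the users $k_1,\dots,k_h$ and the files $d_a=i(e_a)$, and let $Y_a=\mathcal A_{k_a,d_a}$. Let $f_b$ count the packets $e$ of file $d_b$ that lie in every $Y_a$ with $a\ne b$ and satisfy $\prod_{a\ne b}p_{k_a,e}\le\beta$. Then $\mathbb Ef_b\le\beta F$.

By (F1), the packet $e_b$ of a thin clique is counted by $f_b$. This packet determines the clique: the request $(k_b,e_b)$ determines the XOR, and $e_a$ is the only packet of that XOR outside $Y_a$. Hence there are at most $\min_bf_b$ thin cliques with these users and files.

Since the $f_b$ are nonnegative integers, $\min_bf_b\le\prod_bf_b^{1/(h-1)}$. Apply (5) and sum over the users and files. ∎

### C. Proof of Theorem 2

In the rest of Section V, $K$ and $\rho$ are fixed and $N$ is large. Fix $\varepsilon\in(0,1)$ and let $\tau=(4\rho+1)/\varepsilon<N$.

*Regular packets.* Call $e$ *regular* if

1. $\mathbb E|T(e)|\le\tau$ and $|T(e)|\le\tau$;
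2. the demands of the virtual users in $T(e)$ are distinct and differ from $i(e)$.

By (4) and Markov's inequality, condition 1 fails for at most $2\rho NF/\tau$ packets in expectation. If $\mathbb E|T(e)|\le\tau$, then
$$\sum_{k\ne o(e)}p_{k,e}\le\tau/N, \tag{6}$$
so condition 2 fails with probability at most $N(\tau/N)^2+\tau/N$. Hence, for large $N$, the expected number of irregular packets is at most $\varepsilon NF$. Each regular packet has exactly $L$ requests.

*Blocks.* A *block* is the set of all requests for regular packets that are assigned to one XOR, provided this set is nonempty. By (F2) and $\tau<N$, all packets of a block are owned by its sender.

A block is *trivial* if all its requests concern the same packet, in which case it has at most $L$ requests. Otherwise it is *proper*.

The requests in a proper block concern distinct files. Two different packets of one file would contradict (F1) and condition 2. Two requests for the same packet would contradict condition 2 at any other packet of the block.

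For a request $v=(k,e)$ in a proper block, let $J(v)$ be the set of virtual users of the other requests in the block. By (F1),
$$J(v)\subseteq T(e),$$
so a proper block has at most $\tau+1$ requests. In a trivial block, set $J(v)=\emptyset$.

**Lemma 2.** Let $\mu\ge0$ and $0\le\nu\le1$. Discard a set of proper blocks that contains at most $\varepsilon LNF$ requests in expectation. Suppose that the requests in the remaining proper blocks can be given nonnegative prices such that

- the prices of the requests for a packet $e$ sum to at most $|T(e)|$;
- each remaining proper block, with $n$ requests and total price $\pi$, satisfies $1+\mu\pi\ge\nu n/L$.

Then $R/N\ge(1-2\varepsilon)\nu-\mu\rho$.

*Proof.* Trivial blocks satisfy the same inequality with $\pi=0$. Sum it over all remaining blocks and take expectations. By (4), we obtain $RF+\mu\rho NF\ge(1-2\varepsilon)\nu NF$. ∎

*Completion of the proof.* Discard the proper blocks that involve more than $g$ users. If $g=L$, there are none. Otherwise each of them contains a $(g+1)$-clique, which is $(\tau/N)^g$-thin by (6). By Lemma 1, their expected number is at most
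$$(K\tau)^{g+1}F^{1+1/g}=o(NF). \tag{7}$$

Let $\nu-\mu x$ be a supporting line of $V_g$ at $x=\rho$. Price a request $v=(k,e)$ at the number of members of $J(v)$ that belong to user $k$. Different requests for $e$ count disjoint parts of $T(e)$, so the first condition of Lemma 2 holds.

Consider a remaining proper block with $n_k\ge1$ requests from each of at most $g$ users $k$. Then
$$1+\mu\sum_kn_k(n_k-1)\ \ge\ \sum_k\frac{n_k}{L}\Big(\frac{L}{gn_k}+\mu L(n_k-1)\Big)\ \ge\ \frac{\nu}{L}\sum_kn_k .$$
Apply Lemma 2 and let $\varepsilon\to0$. ∎

### D. Proof of Theorem 3

The preceding proof does not charge for the side information with which a user cancels the packets of other users. We now show that, for $F=o(N^2)$, this side information is separate from that used for the user's own packets in a block with two users.

*Heavy and light virtual users.* Let $a_k(d,i)$ be the number of packets $e$ of file $i$ with $d\in T_k(e)$ and $|T_k(e)|\le\tau$. It depends only on $\Lambda_k$, and $\sum_{d,i}a_k(d,i)\le\tau NF$. Fix $\eta>0$. Call $(k,d)$ *heavy for file $i$* if $a_k(d,i)>\eta N$, and *light for file $i$* otherwise.

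Discard every proper block of one of the following types, where $k\neq k'$.

- **(B1)** It involves at least three users.
- **(B2)** It contains requests $(k,e)$ and $(k',e')$ such that $(k',i(e'))$ is heavy for $i(e)$.
- **(B3)** It contains distinct requests $(k,e)$, $(k,e')$ and $(k',e'')$ such that $(k,i(e'))$ is light for $i(e)$.

By (7), the expected number of blocks of type (B1) is $o(NF)$.

For (B2), fix $k,k'$ and condition on $\Lambda_{k'}$. There are at most $\tau F/\eta$ pairs $(d',d)$ such that $(k',d')$ is heavy for $d$. The block is determined by $e'$, which is a packet of file $d'$ with $e'\in\mathcal A_{k,d}$ and $p_{k,e'}\le\tau/N$. The expected number of these blocks is therefore at most
$$K^2\cdot\frac{\tau F}{\eta}\cdot\frac{\tau F}{N}=o(NF).$$

For (B3), fix $k,k'$ and condition on $\Lambda_k$. Write $(d,d',d'')=(i(e),i(e'),i(e''))$. Since $d,d'\in T_k(e'')$ and $|T_k(e'')|\le\tau$, there are at most $\tau^2NF$ candidates for this triple. For each of them, lightness leaves at most $\eta N$ candidates for $e$, and $e$ determines the block. Finally, we need $e\in\mathcal A_{k',d''}$, where $p_{k',e}\le\tau/N$. The expected number of these blocks is at most $K^2\eta\tau^3NF$.

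Choose $\eta$ with $(\tau+1)K^2\eta\tau^3\le\varepsilon/2$. For large $N$, at most $\varepsilon LNF$ requests are then discarded in expectation.

*Prices.* Let $v=(k,e)$ lie in a remaining proper block with two users. Let $I(v)\subseteq J(v)$ consist of the virtual users of the other user. By (B2), the members of $I(v)$ are light for $i(e)$. By (B3), the members of $J(v)\setminus I(v)$ are heavy for $i(e)$.

Let $H(e)$ be a largest set $I(v)$ among these requests for $e$, or $\emptyset$ if there are none. By (B3), each member of $H(e)$ is heavy for the file demanded by any other member.

For $v=(k,e)$ in a proper block with one user, set $I(v)=J(v)\cap H(e)$. In both cases, price $v$ at
$$|J(v)\setminus I(v)|+|I(v)|/L .$$

For a fixed $e$, the sets $J(v)\setminus I(v)$ belong to different users, and all of them are disjoint from $H(e)$. Also, $|I(v)|\le|H(e)|$ for each of the at most $L$ requests. Hence the prices at $e$ sum to at most $|T(e)|$.

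*The price of a block.* On a remaining proper block with $n$ requests, draw an arc $v\to v'$ when the virtual user of $v'$ lies in $I(v)$. We claim that there are at most $2\lfloor n^2/4\rfloor$ arcs. With two users, this holds because the digraph is bipartite.

With one user, suppose that $v\to v'$ and $v\to v''$, where $v'=(k,e')$ and $v''\ne v'$. The virtual user of $v''$ is heavy for $i(e')$, so it is not in $H(e')$. Thus there is no arc $v'\to v''$.

The claim now follows from the digraph form of Mantel's theorem [18], whose proof we recall. Take a vertex of maximum out-degree $\Delta$. Its $\Delta$ out-neighbors span no arc, so each has out-degree at most $n-\Delta$. The other $n-\Delta$ vertices have out-degree at most $\Delta$. The total is at most $2\Delta(n-\Delta)\le2\lfloor n^2/4\rfloor$.

Let $w_1=\lfloor n/2\rfloor$ and $w_2=\lceil n/2\rceil$, and let $\rho_n$ be the corresponding redundancy in (2). The total price of the block is
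$$\pi\ \ge\ n(n-1)-\Big(1-\frac1L\Big)(n^2-w_1^2-w_2^2)\ =\ \frac{n\rho_n}{L}.$$
If $\nu-\mu x$ supports $U_2$ at $x=\rho$, then
$$1+\mu\pi\ge\frac nL\Big(\frac Ln+\mu\rho_n\Big)\ge\frac{\nu n}{L}.$$
Apply Lemma 2 and let $\varepsilon\to0$. ∎

### E. Proof of Theorem 5

We show that a nearly optimal scheme locally has the structure of Scheme A, and then that this structure forces many packets. We use a standard pruning lemma.

**Lemma 3.** Let $m>0$. A set $\mathcal D\subseteq[N]^n$ with $|\mathcal D|<m^n$ can be partitioned into $\mathcal D^1,\dots,\mathcal D^n$ so that every line parallel to the $r$-th axis contains fewer than $m$ points of $\mathcal D^r$.

*Proof.* While some axis-parallel line contains at least one but fewer than $m$ of the remaining points, move these points to $\mathcal D^r$, where $r$ is the direction of the line. Each line is used at most once. If a nonempty set remained, every axis-parallel line meeting it would contain at least $m$ of its points. By induction on $n$, it would have at least $m^n$ points. ∎

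*Step 1: almost all packets are tight.* Let
$$n=\rho+1,\qquad \mu=\frac L{n^2},\qquad \nu=\frac{L(2n-1)}{n^2}.$$
Then $\nu-\mu\rho=L/n$, and $\nu<1$ because $n\ge2L$. Price each request $v$ in a block at $|J(v)|/L$.

Define the *slack* of $e$ as $|T(e)|$ minus the sum of the prices at $e$. It is a nonnegative multiple of $1/L$. Define the *excess* of a block of size $m$ and price $\pi$ as $1+\mu\pi-\nu m/L$. A trivial block has excess at least $(1-\nu)m/L$, and a proper block has excess $(m-n)^2/n^2$. Lemma 2 now gives the first assertion of the theorem.

Suppose that $R\le(L/n+\delta)N$ with $\delta\le\varepsilon$. By (4),
$$\mathbb E\Big[\sum_{\text{blocks}}\text{excess}+\mu\sum_e\text{slack}\Big]\le RF+\mu\rho NF-(1-\varepsilon)\nu NF\le2\varepsilon NF. \tag{8}$$

Call $e$ *tight* if it is regular, its slack is zero, and all its $L$ requests lie in proper blocks of size $n$. Every request $v$ for a tight packet $e$ has $J(v)=T(e)$.

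For $m\ne n$ we have $(m-n)^2\ge m/(n+1)$. Hence every block other than a proper block of size $n$ has excess at least a positive constant times its size. By (8), the expected number of packets that are not tight is at most $C_1\varepsilon NF$, where $C_1$ depends only on $K$ and $\rho$.

Join two packets by an edge if they have requests in a common proper block of size $n$. Degrees in this graph are at most $Ln$, so a ball of radius $n+1$ has at most $C_2=(Ln+1)^{n+1}$ packets. Call $e$ *perfect* if every packet within distance $n+1$ of $e$ is tight. Fix $\varepsilon$ with $C_1C_2\varepsilon\le1/2$. At least $NF/2$ packets are then perfect in expectation.

*Step 2: changing the users of a block.* Suppose that a block contains a request $(k,e')$ with $e'$ tight, and let $k'\ne o(e')$. The block containing $(k',e')$ has the same virtual users, except that $(k,i(e'))$ is replaced by $(k',i(e'))$.

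Let $e$ be perfect, and let $a,b$ be the two smallest users other than $o(e)$. Let $d_1,\dots,d_n$ be the files of the block containing $(a,e)$. At most $n-1$ replacements give a block whose virtual users are $(a,d_1),\dots,(a,d_n)$. For any $r\in[n]$, one more replacement gives a block $B_r$ in which $(a,d_r)$ has become $(b,d_r)$. All packets of these blocks have owner $o(e)$ and lie within distance $n+1$ of $e$.

*Step 3: counting.* Let $\mathcal D_a$ be the set of tuples $(x_1,\dots,x_n)$ such that some packet $e'$ of file $x_1$ has $|T_a(e')|\le\tau$ and $x_2,\dots,x_n\in T_a(e')$. This set depends only on $\Lambda_a$ and has at most $NF\tau^{n-1}$ elements. It contains the tuple $(d_1,\dots,d_n)$ of Step 2.

Choose $\eta>0$ with $C_2n^2\tau^{n-1}\eta<1/2$, and set $\delta=\min\{\varepsilon,\eta^n\tau^{1-n}\}$. Suppose that $F<\delta N^{\rho}$. Then $|\mathcal D_a|<(\eta N)^n$, and Lemma 3 with $m=\eta N$ gives a partition $\mathcal D_a^1,\dots,\mathcal D_a^n$ that depends only on $\Lambda_a$.

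Consider a packet $e'$, with $a,b$ defined from its owner as above. Call it *marked* if $|T_a(e')|\le\tau$, $p_{b,e'}\le\tau/N$, and there are $r\ne s$ and $\mathbf x\in\mathcal D_a^r$ with
$$x_s=i(e'),\qquad x_r\in T_b(e'),\qquad x_t\in T_a(e')\ \text{ for all }t\ne r,s .$$
Given $\Lambda_a$, there are at most $n^2\tau^{n-2}\eta N$ candidates for $x_r$. Since $\Lambda_b$ is independent of $\Lambda_a$, a packet is marked with probability at most $n^2\tau^{n-1}\eta$.

In Step 2, choose $r$ with $(d_1,\dots,d_n)\in\mathcal D_a^r$. Then every packet of $B_r$ requested by user $a$ is marked. Hence every perfect packet is within distance $n+1$ of a marked packet. The expected number of perfect packets is therefore at most $C_2n^2\tau^{n-1}\eta NF<NF/2$, which contradicts Step 1. ∎

## VI. Conclusions

Under uncoded placement and instant decoding, demand privacy makes multicasting to several users expensive in subpacketization. For fixed $K$ and $\rho$, we found the asymptotic load within a factor of $9/4$ for $N^{g-1}\ll F\ll N^g$ and $g\le K-1$, and exactly for $g\le2$. For $K\ge3$ and integer $\rho\ge2K-3$, the exponent of Scheme A is necessary for its load with all messages sent. The exact tradeoff for $g\ge3$, and the tradeoff for decoders that combine several transmissions, remain open.

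## Appendix A: Proof of Corollary 1

For integer $\rho$, Pascal's identity writes the load in [1, Theorem 1] as
$$R_{\mathrm A}=\sum_{j=1}^N\binom{LN-j}{\rho}\Big/\binom{LN}{\rho}.$$
This is at most $\min\{N,LN/(\rho+1)\}$. Rounding $\rho$ down gives $R_{\mathrm A}\le\min\{N,LN/\rho\}\le2Q$ for every real $\rho$, where $LN/0=\infty$.

The $j$-th term is the probability that a random $\rho$-subset of $[LN]$ avoids $j$ given points, so it is at least $1-j\rho/(LN)$. For each $j_0\le N$, the sum of these bounds over $j\le j_0$ is affine in $\rho$, so it also bounds the convex envelope from below. Taking $j_0=\min\{N,\lfloor LN/(2\rho)\rfloor\}\ge Q/4$ gives $R_{\mathrm A}\ge j_0/2\ge Q/8$.

Now let $w=\lfloor(\rho+L)/(2L-1)\rfloor$. If $w=0$, broadcast the library, with $F=K$ and $R=N\le2Q$.

Otherwise apply Theorem 1 with $g=L$, all $w_j=w$, and $N'=wz$, where $z=\lceil N/w\rceil$. The redundancy is $(2L-1)w-L\le\rho$. Since $w\ge(\rho+L)/(4L)$ and $Q\ge1$, the load is at most $z\le5Q$. Finally,
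$$F=KL(Lz)^{L-1}\le K^2(5KQ)^{K-2}.\qquad\blacksquare$$

## Appendix B: Proof of Theorem 4

*Achievability.* The point $(\rho,U_g(\rho))$ is a convex combination of two of the points defining $U_g$. Move the weight slightly toward the point of smaller redundancy, so that it becomes a rational number $a/b$. The resulting increase in $R/N$ is arbitrarily small.

Let $W$ be the product of all group sizes in the two schemes, and let $z=\lceil N/W\rceil$ and $N'=Wz$. By (2), both subpacketizations divide $C_0z^{g-1}$ for an integer $C_0$ independent of $N$. This includes the scheme that broadcasts the library, for which $F=K$.

Split each file into $bC_0z^{g-1}$ packets. Run the two schemes with independent randomness on fractions $a/b$ and $1-a/b$ of each file, subdividing their packets as needed. Since $F_N\gg N^{g-1}$, we obtain $\limsup R^\star(N,F_N)/N\le U_g(\rho)$.

*Converse.* The lower bounds follow from Theorems 2 and 3 and from $U_1=V_1$.

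*Gap.* Let $\varphi$ be the piecewise linear interpolation of $1/y$ at the positive integers. The points with $g$ equal group sizes give
$$U_g\big(L(cy-1)\big)\le\frac Lg\varphi(y)\qquad\text{for all }y\ge1 .$$
On $[j,j+1]$ we have $\varphi(y)=(2j+1-y)/(j(j+1))$. It follows that $y\varphi(y)\le9/8$ and that $y^2\varphi(y)$ is nondecreasing.

For an integer $w\ge2$, take $y=w/c$, which exceeds $1$ because $c<2$. Then
$$U_g\big(L(w-1)\big)\le\min\Big\{c^2,\frac{9c}8\Big\}\frac{L}{gw}.$$
Also, $U_g(0)\le1\le L/g$. The claimed ratio therefore holds at every point defining $V_g$, and by convexity of $U_g$ it holds everywhere. ∎

## Appendix C: Proofs of Theorem 6 and Corollary 2

We use the notation of Section V-B. We may assume that $Q\ge(C\gamma)^{2h}$, since otherwise the bound is trivial. Set
$$m=\frac NQ=1+\frac\rho L,\qquad\tau=32Lm,\qquad n_0=\frac{Lm}{4\gamma}.$$
The hypothesis $\gamma Q<N/4$ gives $n_0>L$.

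*Step 1: selecting requests.* Let $\mathcal K(e)=[K]\setminus\{o(e)\}$ if $\tau<N$, and $\mathcal K(e)=[K]$ otherwise. In both cases, $\mathbb E|T(e)|\le\tau$ implies
$$\sum_{k\in\mathcal K(e)}p_{k,e}\le2\tau/N. \tag{9}$$
Let $y(e)$ be the sum of $|T_k(e)\cap T_{k'}(e)|$ over ordered pairs of distinct users $k,k'\in\mathcal K(e)$. By independence, (9) implies $\mathbb Ey(e)\le4\tau^2/N$.

Keep a request $(k,e)$ if
$$\mathbb E|T(e)|\le\tau,\qquad|T(e)|\le\tau,\qquad y(e)\le\frac{128\tau^2}{N},\qquad|T_k(e)|\le31m .$$
Among the $LNF$ pairs $(k,e)$ with $k\ne o(e)$, the expected fraction that are not requests is at most $\rho/(LN)\le1/Q\le1/4$. By (4) and Markov's inequality, the four conditions remove an expected fraction of at most $3/32+1/31$. Hence at least $LNF/2$ requests are kept in expectation.

In this appendix, a block is the set of kept requests assigned to one XOR. By (F1), the requests of one user in a block concern distinct files, and there are at most $1+31m\le32m$ of them. By (F2), all users of a block belong to $\mathcal K(e)$ for each of its packets $e$.

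Call a block *large* if it has at least $n_0$ requests. The other blocks hold at most $RFn_0\le LNF/4$ requests. Hence the large blocks hold at least $LNF/4$ requests in expectation.

*Step 2: cliques in a large block.* Consider a large block of size $n$. Since $h\le L/(256\gamma)$, we have $32mh\le n/2$. The block therefore contains at least $(n/2)^h$ ordered $h$-tuples of requests with distinct users.

Since $n>L$, the block contains two different packets $e'$ and $e''$. By (F1), the number of ordered pairs of distinct requests for a common packet is at most $y(e')+y(e'')\le256\tau^2/N$. As $\tau=128\gamma n_0$, the number of $h$-tuples with a repeated packet is at most
$$\frac{2^{22}h^2\gamma^2}{N}\,n^h\le\frac14\Big(\frac n2\Big)^h,$$
where we used $N\ge Q\ge(C\gamma)^{2h}$.

Fix a position $b\in[h]$. By (9), the sum of $\prod_{a\ne b}p_{k_a,e_b}$ over all $h$-tuples is at most $n(64m\tau/N)^{h-1}$. Let
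$$\beta=\Big(\frac{2^{11}m\tau}{Nn_0}\Big)^{h-1}=\Big(\frac{2^{18}\gamma}{Q}\Big)^{h-1}.$$
By Markov's inequality, the number of tuples in which this product exceeds $\beta$ at some position is at most $hn(n_0/32)^{h-1}\le(n/2)^h/4$.

The block therefore contains at least $(n/2)^h/2\ge n\,n_0^{h-1}2^{-h-1}$ cliques that are $\beta$-thin.

*Step 3: conclusion.* Summing over the large blocks and applying Lemma 1, we get
$$\frac{LNF}{4}\,n_0^{h-1}2^{-h-1}\le(2^{18}\gamma Km)^hF^{h/(h-1)}.$$
Substituting $LN=4\gamma n_0Q$ and $Km\le8\gamma n_0$ gives
$$F^{1/(h-1)}\ge\frac{\gamma Q}{2\,(2^{22}\gamma^2)^h}\ge\frac{Q}{(C\gamma)^{2h}} .$$
This proves Theorem 6.

For Corollary 2, take
$$h=\Big\lfloor\min\Big\{\frac K{C\gamma},\frac{\log Q}{4\log(C\gamma)}\Big\}\Big\rfloor .$$
If $x_\gamma$ is large enough, then $h\ge2$, and Theorem 6 gives $F\ge Q^{(h-1)/2}$. This is the lower bound. The upper bound follows from Corollary 1, since $Q\ge2$ implies $\rho\le LN/2$. ∎
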